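# A short proof of the bias and variance expansions for bivariate local polynomial backfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opsomer and Ruppert (1997) derived the conditional bias and variance of the local polynomial backfitting estimators in a homoscedastic additive model with two compactly supported, weakly dependent covariates. This article gives a short proof of their theorem, for all odd degrees and under their bandwidth condition $h_j\to0$, $nh_j/\log n\to\infty$. One application of the matrix Bernstein inequality to histogram cells replaces the empirical process theory and the entrywise expansions of matrix products. A separate swapping argument shows that, under the same assumptions, the bias expansions are uniform over all observations, including those at the boundary.

*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Additive model, backfitting, local polynomial regression, matrix Bernstein inequality.

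## 1. Introduction

The components of the additive model $E(Y\mid X=x,Z=z)=\alpha+m_1(x)+m_2(z)$ are often estimated by the backfitting algorithm of Buja, Hastie and Tibshirani (1989), which alternates between two univariate smoothers. For local polynomial smoothers, the conditional bias and variance are given by Theorem 4.1 of Opsomer and Ruppert (1997), hereafter OR. Their proof approximates every entry of the product of the two smoother matrices, makes the approximation uniform by empirical process theory, and expands the variance term by term.

Wand (1999) added a central limit theorem, Opsomer (2000) treated more covariates, and Jiang, Fan and Fan (2010) applied the results to pooled estimators. Xia (2009) studied convergence of the algorithm for Nadaraya–Watson smoothers and referred to OR for the asymptotics. Mammen, Linton and Nielsen (1999) used operator approximations for a different estimator, smooth backfitting. Lee, Mammen and Park (2010) used them for ordinary local constant backfitting with bandwidths of order $n^{-1/5}$, again through uniform convergence of a bivariate kernel.

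The proof given here needs no such convergence. It rests on three observations.

1. If each support is cut into cells much shorter than the bandwidths, a single concentration bound controls both the cell counts and the product of the two cell-averaging matrices.
2. Cell averaging hardly changes a local polynomial smoother. The product of the smoothers is therefore known in spectral norm, which gives the bias.
3. Each row of one smoother is nearly orthogonal to all step functions of the other covariate, which gives the variance.

All degrees are handled at once. The proof also covers small bandwidths that OR's theorem allows but for which their entrywise approximation fails (Remark 3.1).

Several ingredients are borrowed. The limit matrix $T^*$ and the reduction to univariate smoothing biases are OR's, and the equivalent kernels are those of Ruppert and Wand (1994). Comparison of empirical and population inner products on additive spline spaces goes back to Stone (1985) and Huang (1998). For its treatment by matrix concentration, see Rudelson (1999) and Belloni, Chernozhukov, Chetverikov and Kato (2015). Backfitting with regressograms was studied by Härdle and Hall (1993). Section 5 adapts ideas from the switching method [McKay (1981)] and from leave-one-out analysis [Abbe, Fan, Wang and Zhong (2020)].

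Section 2 fixes the notation, Section 3 treats existence, and Section 4 proves OR's theorem. Section 5 adds uniformity of the bias expansions and is not used before then. The lemmas are proved in Appendix A, and the two concentration inequalities we quote are stated in Appendix B.

## 2. The estimators

The observations are i.i.d. and satisfy
$$Y_i=\alpha+m_1(X_i)+m_2(Z_i)+\varepsilon_i,\qquad Em_1(X_i)=Em_2(Z_i)=0.$$
Given $\mathbf X=(X_i)$ and $\mathbf Z=(Z_i)$, the error vector has mean zero and covariance $\sigma^2I$. Put $m(x,z)=\alpha+m_1(x)+m_2(z)$. A function in boldface denotes the vector of its values at the observations.

Let $S_1$ be the $n\times n$ matrix that maps a response vector to its local polynomial fit at $X_1,\dots,X_n$, with degree $p_1$, kernel $K$ and bandwidth $h_1$. With $\pi(u)=(1,u,\dots,u^{p_1})^\top$ and $u_{ik}=(X_k-X_i)/h_1$,
$$[S_1]_{ik}=\frac{e_1^\top\hat N_i^{-1}\pi(u_{ik})K(u_{ik})}{nh_1},\qquad \hat N_i=\frac1{nh_1}\sum_k\pi(u_{ik})\pi(u_{ik})^\top K(u_{ik}),\tag{1}$$
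where $e_i$ denotes the $i$th unit vector. This matrix reproduces polynomials of degree at most $p_1$. Define $S_2$ in the same way from $\mathbf Z$, $p_2$ and $h_2$.

Let $P=\mathbf 1\mathbf 1^\top/n$, $C=I-P$ and $S_j^*=CS_j$. Since $S_j\mathbf 1=\mathbf 1$, we have $S_j^*\mathbf 1=0$ and $S_j^*C=S_j^*$. The estimators are defined by $\hat\alpha=\bar Y$,
$$\hat{\mathbf m}_1=S_1^*(\mathbf Y-\hat{\mathbf m}_2),\qquad \hat{\mathbf m}_2=S_2^*(\mathbf Y-\hat{\mathbf m}_1),\tag{2}$$
and $\hat{\mathbf m}=\hat\alpha\mathbf 1+\hat{\mathbf m}_1+\hat{\mathbf m}_2$. When the inverses exist, $\hat{\mathbf m}_j=W_j\mathbf Y$, where $W_1=(I-S_1^*S_2^*)^{-1}S_1^*(I-S_2^*)$ and $W_2$ is defined symmetrically.

## 3. Existence and spectral approximation

Let $f$ be the density of $(X_i,Z_i)$, with marginals $f_X,f_Z$ supported on $\mathcal X,\mathcal Z$. For $x\in\mathcal X$, put $D_x=\{u:x+h_1u\in\mathcal X\}$ and
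$$N(x)=\int_{D_x}\pi(u)\pi(u)^\top K(u)\,du,\qquad K_{(p_1)}(u,x)=e_1^\top N(x)^{-1}\pi(u)K(u)1_{D_x}(u).$$
Write $\mu_r(K_{(p_1)},x)=\int u^rK_{(p_1)}(u,x)\,du$ and $R(K_{(p_1)},x)=\int K_{(p_1)}(u,x)^2du$. At interior points, where $D_x$ contains the support of $K$, these objects do not depend on $x$ and we drop that argument. Note that $\int K_{(p_1)}=1$. Every definition and statement for the first covariate has a counterpart for the second, which we use without comment.

**Assumption 1.** $K$ is continuous and vanishes outside $[-1,1]$. For small bandwidths, the matrices $N(x)$ of both covariates are nonsingular.

**Assumption 2.** Each of $\mathcal X,\mathcal Z$ is a finite union of nondegenerate compact intervals. The marginals are positive on these sets, $f$ is continuous on $\mathcal X\times\mathcal Z$, and
$$\theta=\sup_{\mathcal X\times\mathcal Z}|q-1|<1,\qquad\text{where } q(x,z)=\frac{f(x,z)}{f_X(x)f_Z(z)}.\tag{3}$$

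**Assumption 3.** $h_j\to0$ and $nh_j/\log n\to\infty$ for $j=1,2$.

These are OR's assumptions, without their conditions on kernel moments and on sign changes of derivatives. The interval $[-1,1]$ is only a choice of scale. We have written out two conditions that are tacit in OR. One is the shape of the supports (an interval in their Figure 1). The other is nonsingularity of $N(x)$, without which the boundary kernel is undefined. It is automatic if $K\ge0$ and $K(0)>0$.

Throughout, $|\cdot|$ is Euclidean length, $|\cdot|_\infty$ is the maximum norm and $\|\cdot\|$ is the spectral norm. Statements with $O$ and $o$ hold almost surely as $n\to\infty$, uniformly in all indices, and the constants in $O$ are nonrandom. We write $A\simeq B$ if $\|A-B\|=o(1)$. Recall that $\|A\|^2$ is at most the largest absolute row sum times the largest absolute column sum. In particular, the matrices
$$T=\big[q(X_i,Z_k)/n\big]_{i,k},\qquad T^*=T-P$$
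satisfy $\|T\|\le2$ and $\|T^*\|\le\theta$. Hence $G=(I-T^*)^{-1}$ exists and has bounded norm. Interchanging the covariates transposes $T$, $T^*$ and $G$.

Let $h=\min(h_1,h_2)$ and $w=(h\log n/n)^{1/2}$, so that
$$w/h\to0,\qquad nw/\log n\to\infty.$$
Partition $\mathcal X$ and $\mathcal Z$ into intervals of length between $w$ and $2w$, called *cells*. Let $\Pi_1$ be the orthogonal projection of $\mathbb R^n$ that averages over observations in the same cell of $\mathcal X$, and let $\Pi_2$ do the same for $\mathcal Z$.

**Lemma 3.1.** *Under Assumptions 2 and 3, a cell $A$ of probability $p_A$ contains $(1+o(1))np_A$ observations, and $\Pi_1\Pi_2\simeq T$.*

The cell counts turn sample averages into Riemann sums. Let $\lambda$ be $h_1$ or $1$. If $\varphi=O(1)$ vanishes outside an interval of length $O(\lambda)$ and varies by $o(1)$ on each cell, then summing cell by cell gives
$$\frac1{n\lambda}\sum_k\varphi(X_k)=\frac1\lambda\int\varphi f_X+o(1).\tag{4}$$
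This holds uniformly over any family of functions that satisfies the conditions uniformly.

Call a matrix *local of size $\gamma$* if its $(i,k)$ entry is at most $\gamma/(nh_1)$ in absolute value and vanishes when $|X_i-X_k|>2h_1$. Each row and column then has $O(nh_1)$ nonzero entries. So the absolute row and column sums and the spectral norm are $O(\gamma)$, and each row and column has length $O(\gamma/\sqrt{nh_1})$. Let $s_{ji}^\top$ be the $i$th row of $S_j$.

**Lemma 3.2.** *Under Assumptions 1–3, $S_1$ exists for large $n$ and is local of size $O(1)$, while $S_1-S_1\Pi_1$ and $S_1-\Pi_1S_1$ are local of size $o(1)$. All but $O(nh_1)$ columns of $S_1$ sum to $1+o(1)$. Moreover,*
$$|s_{1i}|^2=\frac{R(K_{(p_1)},X_i)+o(1)}{nh_1f_X(X_i)},\qquad \sum_k[S_1]_{ik}u_{ik}^{p_1+1}=\mu_{p_1+1}(K_{(p_1)},X_i)+o(1).\tag{5}$$

**Lemma 3.3.** *Under Assumptions 1–3, $S_1^*\Pi_2\simeq T^*$ and $S_1^*S_2^*\simeq T^*$. Almost surely, for all large $n$, (2) has a unique solution and backfitting converges to it. Furthermore, $(I-S_1^*S_2^*)^{-1}\simeq G$ and $\|W_j\|=O(1)$.*

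**Remark 3.1.** OR's Lemma 3.1 rests on the approximation $[S_1S_2]_{ik}=T_{ik}+o(1/n)$. This fails when $nh_1h_2\to0$, as Assumption 3 permits. A row of $S_1S_2$ then has only $O(n^2h_1h_2)=o(n)$ nonzero entries, whereas every entry of $T$ is at least $(1-\theta)/n$.

**Remark 3.2.** Condition (3) serves only to keep $\|T^*\|$ away from one and, in Section 5, to make $f$ positive. It can be replaced throughout by positivity of $f$ on $\mathcal X\times\mathcal Z$. Indeed, if $q\ge c>0$, then $T-cP$ has nonnegative entries, and its row and column sums are $1-c+o(1)$ by (4). The proof of Lemma 3.3 shows that $T^*\simeq CT=C(T-cP)$, so $\|T^*\|\le1-c+o(1)$.

## 4. Conditional bias and variance

**Assumption 4.** $m_j$ has a continuous derivative of order $p_j+1$ on the support of its covariate, $j=1,2$.

Put $H=h_1^{p_1+1}+h_2^{p_2+1}$ and
$$g_j(x)=\frac{h_j^{p_j+1}}{(p_j+1)!}\,\mu_{p_j+1}(K_{(p_j)})\,m_j^{(p_j+1)}(x).$$
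Let $\tilde g_j(x)$ be the same expression with the boundary moment $\mu_{p_j+1}(K_{(p_j)},x)$. Write $Eg_1=Eg_1(X_1)$ and $Eg_2=Eg_2(Z_1)$. Let $E(g_1|\mathbf Z)$ and $E(g_2|\mathbf X)$ be the vectors with entries $E(g_1(X_i)|Z_i)$ and $E(g_2(Z_i)|X_i)$. With $t_i^\top$ the $i$th row and $v_i$ the $i$th column of $G$, define vectors $\beta_1,\beta_2$ by
$$\begin{aligned}
\beta_{1i}&=\tilde g_1(X_i)+(t_i-e_i)^\top\mathbf g_1-Eg_1-\{t_i^\top E(g_2|\mathbf X)-Eg_2\},\\
\beta_{2i}&=\tilde g_2(Z_i)+(v_i-e_i)^\top\mathbf g_2-Eg_2-\{v_i^\top E(g_1|\mathbf Z)-Eg_1\}.
\end{aligned}$$
The constants $Eg_1$ and $Eg_2$ cancel in $\beta_{1i}+\beta_{2i}$.

**Theorem 4.1** (Opsomer and Ruppert). *Under Assumptions 1–4, for each observation $i$,*
$$\begin{aligned}
E(\hat\alpha-\alpha\mid\mathbf X,\mathbf Z)&=O_p(n^{-1/2}),\\
E(\hat m_1(X_i)-m_1(X_i)\mid\mathbf X,\mathbf Z)&=\beta_{1i}+O_p(n^{-1/2})+o_p(H),\\
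E(\hat m(X_i,Z_i)-m(X_i,Z_i)\mid\mathbf X,\mathbf Z)&=\beta_{1i}+\beta_{2i}+o_p(H).
\end{aligned}$$
*Also, $\operatorname{Var}(\hat\alpha\mid\mathbf X,\mathbf Z)=\sigma^2/n$ and, almost surely and uniformly in $i$,*
$$\begin{aligned}
\operatorname{Var}(\hat m_1(X_i)\mid\mathbf X,\mathbf Z)&=\frac{\sigma^2R(K_{(p_1)},X_i)}{nh_1f_X(X_i)}+o\Big(\frac1{nh_1}\Big),\\
\operatorname{Var}(\hat m(X_i,Z_i)\mid\mathbf X,\mathbf Z)&=\frac{\sigma^2R(K_{(p_1)},X_i)}{nh_1f_X(X_i)}+\frac{\sigma^2R(K_{(p_2)},Z_i)}{nh_2f_Z(Z_i)}+o\Big(\frac1{nh_1}+\frac1{nh_2}\Big).
\end{aligned}$$
*The symmetric statements hold for $\hat m_2$.*

**Remark 4.1.** This is OR's Theorem 4.1 with two misprints corrected. Their bias of $\hat\alpha$ has a stray $\alpha$ on the right, although their proof gives the formula above. In the $m_2$ part of their bias of $\hat m$, the vectors $t_i$ and $v_i$ are interchanged. Their Corollary 4.1 has the order used here.

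**Remark 4.2.** OR take $p_1,p_2$ odd, but parity plays no part in the proof. For even $p_j$ and symmetric $K$, the function $g_j$ vanishes. We do not treat the next-order expansion that OR give separately for that case.

**Proof of Theorem 4.1.** *Bias.* Let $b_j=E(\hat{\mathbf m}_j|\mathbf X,\mathbf Z)-C\mathbf m_j$ and $r_j=S_j\mathbf m_j-\mathbf m_j$. Taking conditional expectations in (2) and using $S_j^*\mathbf 1=0$ gives
$$b_1=Cr_1-S_1^*b_2,\qquad b_2=Cr_2-S_2^*b_1.\tag{6}$$
The mean $\bar m_j$ of the entries of $\mathbf m_j$ is $O_p(n^{-1/2})$ by Chebyshev's inequality. The conditional biases of $\hat\alpha$, $\hat{\mathbf m}_j$ and $\hat{\mathbf m}$ are exactly $\bar m_1+\bar m_2$, $b_j-\bar m_j\mathbf 1$ and $b_1+b_2$. It remains to compare $b_j$ with $\beta_j$.

Since $S_j$ reproduces polynomials and has bounded absolute row sums, Taylor's theorem and (5) give
$$|r_j-\tilde{\mathbf g}_j|_\infty=o(H).\tag{7}$$
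For vectors, write $u\approx v$ if $|u-v|=o(\sqrt nH)$. This relation is preserved by matrices of bounded norm. The vectors $\tilde{\mathbf g}_j$ and $\mathbf g_j$ have entries $O(H)$ and differ in $O(nh_j)$ places. As $m_j^{(p_j+1)}$ is uniformly continuous, it follows that
$$r_j\approx\tilde{\mathbf g}_j\approx\mathbf g_j\approx\Pi_j\mathbf g_j.$$
Lemma 3.3 and (4) with $\lambda=1$ now give
$$Cr_1\approx\mathbf g_1-(Eg_1)\mathbf 1,\qquad S_1^*r_2\approx S_1^*\Pi_2\mathbf g_2\approx T^*\mathbf g_2\approx E(g_2|\mathbf X)-(Eg_2)\mathbf 1.$$
By (4) again, $|T^*\mathbf 1|_\infty=o(1)$, so $G\mathbf 1-\mathbf 1=GT^*\mathbf 1$ has length $o(\sqrt n)$. Eliminating $b_2$ from (6) and applying Lemma 3.3, we obtain
$$b_1=(I-S_1^*S_2^*)^{-1}(Cr_1-S_1^*r_2)\approx G\{\mathbf g_1-E(g_2|\mathbf X)\}-(Eg_1-Eg_2)\mathbf 1\approx\beta_1.$$
Thus the remainders $\rho_j=b_j-\beta_j$ satisfy
$$n^{-1}|\rho_j|^2=o(H^2).\tag{8}$$
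Set $\rho_j=0$ when the estimators do not exist. The entries of $\rho_j$ are exchangeable, so by concavity and bounded convergence,
$$E\min\{1,\rho_{ji}^2/H^2\}\le E\min\{1,|\rho_j|^2/(nH^2)\}\to0.$$
Hence $\rho_{ji}=o_p(H)$.

*Variance.* The formula for $\hat\alpha$ is immediate. The other two variances are $\sigma^2$ times the squared lengths of the $i$th rows of $W_1$ and $P+W_1+W_2$. Put $a_j=(nh_j)^{-1/2}$, and let $o(a_j)$ also denote a vector of that length. By Lemmas 3.2 and 3.1,
$$\Pi_2s_{1i}=\Pi_2\Pi_1s_{1i}+o(a_1)=T^\top s_{1i}+o(a_1)=o(a_1),$$
because the entries of $T^\top s_{1i}$ are $O(1/n)$ and $n^{-1/2}=o(a_1)$. Since $S_2\simeq\Pi_2S_2$ and $s_{2i}=\Pi_2s_{2i}+o(a_2)$, it follows that
$$s_{1i}^\top S_2=o(a_1),\qquad s_{1i}^\top s_{2i}=o(a_1a_2).\tag{9}$$
Equations (2) imply
$$W_1=C\{S_1-S_1S_2(I-W_1)\}.$$
Left multiplication by $C$ changes each row of a matrix of bounded norm by a vector of length $O(n^{-1/2})$. By (9) and $\|W_1\|=O(1)$, the $i$th row of $W_1$ is therefore $s_{1i}^\top+o(a_1)$. By symmetry, the $i$th row of $P+W_1+W_2$ is $(s_{1i}+s_{2i})^\top+o(a_1+a_2)$. Taking squared lengths and using (5) and (9) completes the proof. ∎

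## 5. Extension to uniform bias expansions

OR state their expansions for individual observations. A given observation lies near the boundary with probability tending to zero, so the boundary moments are more informative in a uniform statement. No further assumption is needed for this.

**Theorem 5.1.** *Under Assumptions 1–4, $|\rho_j|_\infty=o(H)$ almost surely for $j=1,2$. Consequently, all expansions in Theorem 4.1 hold uniformly in $i\le n$.*

Let $M=\max(|b_1|_\infty,|b_2|_\infty)$. The next lemma says that neighboring cells of $\mathcal X$ have nearly the same average of $b_2$.

**Lemma 5.1.** *Under Assumptions 1–4, for each $\eta\in(0,1)$ there is $\delta>0$ with the following property. If $U$ is a fixed interval of length at most $3\delta$, then almost surely, for large $n$, the mean of $b_2$ over each cell of $\mathcal X$ contained in $U$ is within $2\eta M$ of its mean over $\{k:X_k\in U\}$.*

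**Proof of Theorem 5.1.** Fix $\eta$. The constants in $O$ below do not depend on it. Take $\delta$ as in Lemma 5.1, and so small that $|q(x,z)-q(x',z)|\le\eta$ when $|x-x'|\le\delta$. Cover $\mathcal X$ by finitely many nondegenerate subintervals of length at most $\delta$. Let $V$ be one of them and $U$ its $\delta$-neighborhood.

By (6), (7) and Lemma 3.2, $b_1-\tilde{\mathbf g}_1$ equals a constant vector minus $S_1\Pi_1b_2$, up to entries $o(M+H)$. The rows of $S_1$ sum to one and have bounded absolute sums. For large $n$, those with $X_i\in V$ involve only cells contained in $U$. By Lemma 5.1, $b_1-\tilde{\mathbf g}_1$ therefore varies by $O(\eta(M+H))$ over $\{i:X_i\in V\}$.

Next, $G-I=T^*G$ shows that, up to a constant vector with entries $O(H)$,
$$\beta_1-\tilde{\mathbf g}_1=T^*y-E(g_2|\mathbf X),\qquad y=G\{\mathbf g_1-E(g_2|\mathbf X)\}.$$
Here $n^{-1}\sum_k|y_k|\le n^{-1/2}|y|=O(H)$, and $E(g_2(Z_i)|X_i)=\int q(X_i,z)g_2(z)f_Z(z)\,dz$. Hence $|\beta_1|_\infty=O(H)$, and $\beta_1-\tilde{\mathbf g}_1$ varies by $O(\eta H)$ over $\{i:X_i\in V\}$.

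So $\rho_1$ varies by $O(\eta(M+H))$ over this index set. The set contains a fraction of the sample bounded away from zero, so by (8) it contains an index with $\rho_{1i}=o(H)$. Thus $|\rho_1|_\infty=O(\eta(M+H))$, and likewise for $\rho_2$. Since $M\le\max_j|\rho_j|_\infty+O(H)$, one sufficiently small $\eta$ gives $M=O(H)$. Now let $\eta\to0$ along a sequence. ∎

## Appendix A. Proofs of the lemmas

**Proof of Lemma 3.1.** Let $\phi(x)=(1_A(x)/\sqrt{p_A})_A$ and $\psi(z)=(1_B(z)/\sqrt{p_B})_B$, indexed by the cells of $\mathcal X$ and $\mathcal Z$. Stack $\phi(X_i)$ and $\psi(Z_i)$ into a vector $\xi_i$. Its dimension $d$ is $O(1/w)=O(n)$, and $|\xi_i|^2\le\Lambda$ for a nonrandom $\Lambda=O(1/w)$.

The positive semidefinite matrix $\Sigma=E\xi_i\xi_i^\top$ has two identity blocks on its diagonal, so $\|\Sigma\|\le2$. Hence $\|\xi_i\xi_i^\top-\Sigma\|\le\Lambda$ and $\|E(\xi_i\xi_i^\top-\Sigma)^2\|\le\|E|\xi_i|^2\xi_i\xi_i^\top\|\le2\Lambda$. For $0<t\le1$, inequality (B.1) gives
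$$\Pr\Big\{\Big\|\frac1n\sum_i\xi_i\xi_i^\top-\Sigma\Big\|\ge t\Big\}\le2d\exp\Big(-\frac{nt^2}{5\Lambda}\Big).$$
This is summable because $nw/\log n\to\infty$.

Let $\Phi$ and $\Psi$ have rows $\phi(X_i)^\top/\sqrt n$ and $\psi(Z_i)^\top/\sqrt n$, and let $\Sigma_{12}$ be the upper right block of $\Sigma$. By the Borel–Cantelli lemma,
$$\Phi^\top\Phi\simeq I,\qquad\Psi^\top\Psi\simeq I,\qquad\Phi^\top\Psi\simeq\Sigma_{12}.$$
The first two relations are the claim about cell counts. Together, the three give
$$\Pi_1\Pi_2=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top\Psi(\Psi^\top\Psi)^{-1}\Psi^\top\simeq\Phi\Sigma_{12}\Psi^\top.$$
If $X_i\in A$ and $Z_k\in B$, the $(i,k)$ entry of the last matrix is $(np_Ap_B)^{-1}\int_{A\times B}f$. This is $1/n$ times a weighted average of $q$ over $A\times B$. By uniform continuity it equals $T_{ik}+o(1/n)$, so $\Phi\Sigma_{12}\Psi^\top\simeq T$. ∎

**Proof of Lemma 3.2.** For small $h_1$, the set $D_x\cap[-1,1]$ runs through the intervals $[-a,1]$ and $[-1,a]$, $0\le a\le1$. By compactness, $N(x)^{-1}$ is bounded and is a uniformly continuous function of the endpoints. These move by $O(w/h_1)=o(1)$ as $x$ crosses a cell. Therefore
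$$\kappa(x,t)=f_X(x)^{-1}K_{(p_1)}\big((t-x)/h_1,x\big),\qquad x,t\in\mathcal X,$$
is bounded, and varies by $o(1)$ when either argument moves within a cell.

By (4), $\hat N_i=f_X(X_i)N(X_i)+o(1)$. So (1) is defined for large $n$, vanishes when $|X_i-X_k|>h_1$, and satisfies
$$nh_1[S_1]_{ik}=\kappa(X_i,X_k)+o(1).$$
This proves the three locality statements. Applying (4) in $t$ to $\kappa(x,t)^2$ and to $\kappa(x,t)((t-x)/h_1)^{p_1+1}$ gives (5). Applying it in $x$ shows that column $k$ sums to $h_1^{-1}\int\kappa(x,X_k)f_X(x)\,dx+o(1)$. The leading term equals $\int K_{(p_1)}=1$ unless $X_k$ is within $2h_1$ of the boundary, which happens for $O(nh_1)$ indices. ∎

**Proof of Lemma 3.3.** The matrix $S_1$ is local of size $O(1)$, its rows sum to one, and $q$ is uniformly continuous. Hence $S_1T-T$ has entries $o(1/n)$. In the same way, the column sums of $S_2$ show that $TS_2-T$ has entries $o(1/n)$, except in $O(nh_2)$ columns, where they are $O(1/n)$. In both cases the sum of the squared entries tends to zero, so $S_1T\simeq T\simeq TS_2$. Lemmas 3.1 and 3.2 now give
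$$S_1\Pi_2\simeq S_1\Pi_1\Pi_2\simeq S_1T\simeq T,\qquad S_1S_2\simeq S_1\Pi_2S_2\simeq TS_2\simeq T.$$
Also $PT\simeq P\Pi_1\Pi_2=P$, so $CT\simeq T^*$. Since $S_1^*S_2^*=CS_1S_2$, multiplying the display by $C$ proves the first two claims.

In particular, $\|S_1^*S_2^*\|\le\theta+o(1)$, and likewise for $S_2^*S_1^*$. A backfitting cycle multiplies the error in each component by one of these matrices. The remaining claims follow from the Neumann series and the identity
$$(I-S_1^*S_2^*)^{-1}-G=(I-S_1^*S_2^*)^{-1}(S_1^*S_2^*-T^*)G.\qquad∎$$

**Proof of Lemma 5.1.** *Effect of a few swaps.* Write (6) as $(I+\mathcal S)b=r$, where
$$\mathcal S=\begin{pmatrix}0&S_1^*\\S_2^*&0\end{pmatrix},\qquad b=\binom{b_1}{b_2},\qquad r=\binom{Cr_1}{Cr_2}.$$
By Lemma 3.3, $(I+\mathcal S)^{-1}=(I-\mathcal S)(I-\mathcal S^2)^{-1}$ has bounded norm. By Lemma 3.2, $\mathcal S$ has entries $O(1/(nh))$, and its rows and columns have length $O((nh)^{-1/2})$. Hence
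$$\Gamma=(I+\mathcal S)^{-1}\mathcal S=\mathcal S-\mathcal S(I+\mathcal S)^{-1}\mathcal S$$
has entries $O(1/(nh))$. Let $\mathcal E_n$ be the event that $\Gamma$ exists with entries bounded by $c/(nh)$, and that every cell contains between $nw/c$ and $cnw$ observations. For a suitable constant $c$, almost surely $\mathcal E_n$ occurs for all large $n$.

Let $Q$ be the permutation matrix of at most $cnw$ disjoint transpositions, and put $\mathcal Q=\operatorname{diag}(Q,Q)$. Replacing $\mathbf Z$ by $Q\mathbf Z$ leaves $S_1^*$ and $r_1$ unchanged, and turns $S_2^*$ and $r_2$ into $QS_2^*Q$ and $Qr_2$. Thus $(b_1',b_2')$ solves (6) for the new design if and only if $b^\circ=(b_1',Qb_2')$ solves $(I+\mathcal S\mathcal Q)b^\circ=r$. On $\mathcal E_n$ this equation reads
$$\{I+\Gamma(\mathcal Q-I)\}b^\circ=b,$$
and the absolute row sums of $\Gamma(\mathcal Q-I)$ are at most $8c^2w/h\to0$. So on $\mathcal E_n$, for $n$ beyond a nonrandom threshold, the new solution exists, is unique and satisfies
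$$|b^\circ-b|_\infty\le16c^2(w/h)M.\tag{10}$$

*Comparison with a random subset.* Choose $\delta$ so that $|\log f(x,z)-\log f(x',z)|\le\eta^2/8$ when $|x-x'|\le3\delta$. Condition on $\mathbf X$. Let $\mathcal N=\{k:X_k\in U\}$, and let $J\subset\mathcal N$ be the index set of a cell contained in $U$. We may assume that its size $\nu$ lies between $nw/c$ and $cnw$.

For each $\nu$-element set $L\subset\mathcal N$, define
$$\Delta_L(\mathbf Z)=\big|\operatorname{mean}_Lb_2-\operatorname{mean}_{\mathcal N}b_2\big|\big/M,$$
with $\Delta_L=0$ if $b$ is zero or not uniquely defined. Let $Q_L$ swap $J\setminus L$ with $L\setminus J$ in increasing order. It carries $J$ to $L$ and preserves $\mathcal N$. By (10), on $\mathcal E_n$ and for $n$ beyond a nonrandom threshold,
$$\Delta_J(\mathbf Z)>2\eta\quad\Longrightarrow\quad\Delta_L(Q_L\mathbf Z)>\eta.$$
The conditional density of $\mathbf Z$ is proportional to $\prod_kf(X_k,z_k)$. The map $Q_L$ preserves Lebesgue measure and moves at most $2\nu$ coordinates, all within $\mathcal N$. It therefore changes this density by a factor of at most $e^{\nu\eta^2/4}$, and so
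$$\Pr(\mathcal E_n,\ \Delta_J>2\eta\mid\mathbf X)\le e^{\nu\eta^2/4}\Pr(\Delta_L>\eta\mid\mathbf X).$$

Average this inequality over $L$. For any fixed design, (B.2) shows that the fraction of sets $L$ with $\Delta_L>\eta$ is at most $2e^{-\nu\eta^2/2}$. The left side is therefore at most $2e^{-nw\eta^2/(4c)}$. There are $O(n)$ cells and $nw/\log n\to\infty$, so a union bound and the Borel–Cantelli lemma finish the proof. ∎

## Appendix B. Two concentration inequalities

**Matrix Bernstein inequality** [Tropp (2012), Theorem 1.4, applied to both signs]. Let $A_1,\dots,A_n$ be independent symmetric $d\times d$ random matrices with $EA_i=0$, $\|A_i\|\le\Lambda$ and $\|\sum_iEA_i^2\|\le v$. Then, for $s>0$,
$$\Pr\Big\{\Big\|\sum_iA_i\Big\|\ge s\Big\}\le2d\exp\Big(-\frac{s^2/2}{v+\Lambda s/3}\Big).\tag{B.1}$$

**Hoeffding's inequality without replacement** [Hoeffding (1963), Theorem 2 and Section 6]. Let $y_k\in[-M,M]$ for $k$ in a finite set $\mathcal N$, and let $L$ be a uniformly chosen $\nu$-element subset of $\mathcal N$. Then, for $\eta>0$,
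$$\Pr\{|\operatorname{mean}_Ly-\operatorname{mean}_{\mathcal N}y|>\eta M\}\le2e^{-\nu\eta^2/2}.\tag{B.2}$$
This inequality is needed only for Section 5.

## References

Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* **48** 1452–1474.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* **186** 345–366.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17** 453–555.

Härdle, W. and Hall, P. (1993). On the backfitting algorithm for additive regression models. *Statist. Neerlandica* **47** 43–57.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26** 242–272.

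Jiang, J., Fan, Y. and Fan, J. (2010). Estimation in additive models with highly or nonhighly correlated covariates. *Ann. Statist.* **38** 1403–1432.

Lee, Y. K., Mammen, E. and Park, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. *Ann. Statist.* **38** 2857–2883.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

McKay, B. D. (1981). Subgraphs of random graphs with specified degrees. *Congr. Numer.* **33** 213–223.

Opsomer, J. D. (2000). Asymptotic properties of backfitting estimators. *J. Multivariate Anal.* **73** 166–179.

Opsomer, J. D. and Ruppert, D. (1997). Fitting a bivariate additive model by local polynomial regression. *Ann. Statist.* **25** 186–211.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164** 60–72.

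Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22** 1346–1370.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Wand, M. P. (1999). A central limit theorem for local polynomial backfitting estimators. *J. Multivariate Anal.* **70** 57–65.

Xia, Y. (2009). A note on the backfitting estimation of additive models. *Bernoulli* **15** 1148–1153.
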